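\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Per-Agent Complexity of Dantzig-Wolfe and Barrier Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard decomposition methods consult every agent in every iteration, so the work that one agent performs, and the number of answers it discloses, grow with the whole system. We show that this growth can be confined to a logarithm, for all agents in the same run. Our first algorithm is an interior-point method for $N$ coupled blocks with $\nu_n$-self-concordant barriers. Started near the central path, it retains the classical bound of $O(\sqrt{\nu}\Lambda)$ iterations, where $\nu=\sum_n\nu_n$ and $\Lambda$ is logarithmic in $\nu$ and in the required reduction of the gap. Yet it evaluates the barrier of block $n$ only $O(\sqrt{\nu_n}\Lambda)$ times, and it extends to agents with known bounds on their reply delays. In linear programming, the logarithm of every slack has total variation $O(\Lambda)$, a property which the ordinary central path lacks. Our second algorithm is a deterministic Dantzig-Wolfe method. If the data are normalized and agent $n$ enters the linking constraints through a public subspace of dimension $r_n$, it finds $\epsilon$-optimal primal and dual solutions of the penalized problem after $O(r_n\log(Nr_n/\epsilon))$ pricing calls to that agent, whatever the number of linking constraints. For $\epsilon\le 1/(Nr_n)$, this matches the lower bound for a single agent priced within the dual box. All bounds assume exact arithmetic and exact solution of the coordinator's problems.
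\end{abstract}

\section{Introduction}
\subsection{Dantzig-Wolfe Decomposition}
Dantzig-Wolfe decomposition (DWD) \cite{dw} applies to problems in which $N$ agents share $m$ linking constraints:
\begin{equation}\label{P}\tag{$P$}
\min_x\ \sum_{n=1}^N c_n^\top x_n\quad\text{s.t.}\quad \sum_{n=1}^N A_nx_n=t,\qquad x_n\in X_n,\quad n=1,\dots,N.
\end{equation}
A coordinator announces prices for the linking constraints. Each agent solves a pricing problem over its own set $X_n$ and returns a column, and the coordinator uses the columns to revise the prices.

An agent is often involved in only a small part of the coupling. To express this, we write $A_n=Q_nC_n$, where $Q_n\in\R^{m\times r_n}$ is public and $C_n$, $c_n$ and $X_n$ are private. For instance, $Q_n$ may select the $r_n$ linking constraints in which agent $n$ appears. We call $r_n$ the \emph{dimension} of the agent.

\subsection{Motivation}
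El Tonbari and Ahmed \cite{ea} propose a consensus-based DWD for agents who cannot, or will not, place their data in one location. They bound the error at termination, but not the number of times an agent must respond. Their experiments show convergence slowing as $N$ and $m$ grow, and processors idling while they wait for one another. They suggest interior-point and asynchronous methods as remedies.

For an individual agent, the number of its own responses is the relevant cost. Each response takes a local computation and reveals something about private data. A household that appears in a few constraints of a large power system has good reason to object if this number depends on the size of the grid. Under the standard guarantees it does. A cutting-plane method on the dual calls every agent about $m$ times per digit of accuracy, and an interior-point method about $\sqrt{r_1+\dots+r_N}$ times. On its own, the agent would be called about $r_n$ or $\sqrt{r_n}$ times. We ask whether one algorithm can promise these stand-alone bounds to every agent.

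\subsection{Contribution}
We answer this question affirmatively for both kinds of response.

We first give an asynchronous barrier decomposition (ABD) algorithm, in which agent $n$ reports the gradient and Hessian of a $\nu_n$-self-concordant barrier. Suppose that it replies within a known number $T_n$ of iterations, and let $\bar\nu=\sum_nT_n^2\nu_n$. From a nearly central starting point, ABD takes
\[
O(\sqrt{\bar\nu}\,\Lambda)\ \text{iterations, and sends only}\ O(\sqrt{\nu_n}\,\Lambda)\ \text{requests to agent } n,
\]
where $\Lambda$ is logarithmic in $\bar\nu$ and in the reduction of the gap (Theorem~\ref{thm:abd}). An iteration solves one linear system and does not wait for slow agents. When all $T_n=1$, the iteration bound is the classical one, so the individual guarantee comes at no cost in its order. For the normalized problem \eqref{P} we supply the starting point and recover a primal solution. With the universal barrier, agent $n$ then sends $O(\sqrt{r_n}\log(\bar\nu/\epsilon))$ messages of $O(r_n^2)$ numbers each (Theorem~\ref{thm:abd-dw}).

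The theorem rests on a geometric fact that appears to be new even for linear programming. There is a path to the optimum, traceable by Newton steps, along which \emph{every} block travels a distance $O(\sqrt{\nu_n}\Lambda)$ in its own barrier metric. On the ordinary central path, in contrast, a single slack can oscillate polynomially many times while the barrier parameter is halved (Proposition~\ref{prop:zigzag}).

We then give a selective DWD (SDWD) algorithm for agents that can only solve pricing problems. On the normalized problem it calls agent $n$
\[
O\bigl(r_n\log(Nr_n/\epsilon)\bigr)
\]
times, for all $n$ simultaneously (Theorem~\ref{thm:sdwd}). This bound involves neither $m$ nor the dimensions of the other agents.

Both algorithms use the same principle. An agent that is kept busy receives more weight in the master problem. The total weight stays bounded, and so no agent can be kept busy for long.

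Our bounds count responses in exact arithmetic. They are not bit-complexity bounds, nor cryptographic or differential privacy guarantees. The coordinator solves its problems centrally, using the responses it has received.

\subsection{Prior Work}
The closest results concern the total number of oracle calls. For a sum of convex Lipschitz functions, the $n$-th of which depends on $r_n$ coordinates, Dong, Jiang, Lee, Padmanabhan and Ye \cite{djlpy} use $O(r\log(r/\epsilon))$ subgradient calls in all, where $r=\sum_nr_n$. They describe this intuitively as about $r_n$ calls to each function, but their theorem bounds the sum. Ghadiri et al.\ \cite{ghadiri} bound a weighted sum of the numbers of calls, for weights fixed before the run. This can protect a chosen agent, but different choices require different runs. Theorem~\ref{thm:sdwd} bounds every term in one run. We take from \cite{djlpy} the idea of keeping two models of each block, one of which improves whatever the oracle answers. Price and resource masters are also combined in cross decomposition \cite{vanroy}. Our volume lemma is a variant of the one behind the method of inscribed ellipsoids \cite{tke}.

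In interior-point methods, the use of outdated Hessian blocks goes back to Karmarkar \cite{karmarkar}. It is central to robust path following \cite{cls,lsz}, recently developed for sums of low-dimensional functions in \cite{jlsz}. These analyses control the number of updates summed over the blocks. Barrier weights have been adapted in order to reduce the number of iterations \cite{madry,ls}, and multiplicative reweighting of troublesome constraints is due to Clarkson \cite{clarkson}. We are not aware of an earlier interior-point method with a stand-alone bound for each block.

Asynchronous decomposition methods, such as \cite{lw,ce}, establish convergence under delays and partial activation, without individual bounds that are logarithmic in the accuracy.

Section~\ref{sec:prelim} fixes the problem and Section~\ref{sec:barrier} collects facts on barriers. Sections~\ref{sec:abd} and~\ref{sec:sdwd} present and analyze the two algorithms. Section~\ref{sec:tight} discusses tightness.

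\section{Preliminaries}\label{sec:prelim}
Each $X_n$ is nonempty, compact and convex, as is the case for a polytope, and $r_n\ge1$. We assume that the data have been scaled so that the columns of $Q_n$ have $\ell_1$-norm at most one and
\begin{equation}\label{eq:norm}
\norm{C_nx}_1\le1,\qquad |c_n^\top x|\le1\quad(x\in X_n),\qquad \norm{t}_1\le N.
\end{equation}
Consequently $\norm{Q_na}_1\le\norm{a}_1$ and $\norm{Q_n^\top\pi}_\infty\le\norm{\pi}_\infty$. A \emph{pricing call} at $y\in\R^{r_n}$ finds a minimizer $x$ in
\[
g_n(y)=\min_{x\in X_n}\ c_n^\top x-y^\top C_nx
\]
and returns the column $(a,\gamma)=(C_nx,c_n^\top x)$. The function $g_n$ is concave and $1$-Lipschitz in $\ell_\infty$, and $|g_n(y)|\le2$ when $\norm{y}_\infty\le1$.

As in \cite{ea}, we penalize the linking constraints, which bounds the prices. Let
\[
\Phi(x)=\sum_nc_n^\top x_n+\Bigl\lVert t-\sum_nA_nx_n\Bigr\rVert_1,\qquad
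\Psi(\pi)=t^\top\pi+\sum_ng_n(Q_n^\top\pi).
\]
By the minimax theorem, the minimum of $\Phi$ over $\prod_nX_n$ equals the maximum of $\Psi$ over $\norm{\pi}_\infty\le1$. We denote this value by $z^*$. An \emph{$\epsilon$-solution} is a pair $(x,\pi)$ from these two sets with $\Phi(x)-\Psi(\pi)\le\epsilon$. We always take $\epsilon\le1/2$. The next lemma shows that the unit penalty loses only a constant factor in our bounds.

\begin{lemma}
Suppose \eqref{P} is feasible with optimal value $z_P$, and let $M=(2N+1)/\epsilon$. An $(\epsilon/M)$-solution for the costs $c_n/M$ satisfies $\sum_nc_n^\top x_n\le z_P+\epsilon$ and $\norm{t-\sum_nA_nx_n}_1\le\epsilon$.
\end{lemma}
\begin{proof}
We have $\sum_nc_n^\top x_n+M\norm{t-\sum_nA_nx_n}_1\le z_P+\epsilon$. Both $z_P$ and $\sum_nc_n^\top x_n$ lie in $[-N,N]$.
\end{proof}

We write $z_+=\max\{z,0\}$. A superscript $+$ marks a value after an update. All constants in $O(\cdot)$ are absolute.

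\section{Barrier Overview}\label{sec:barrier}
Let $K$ be a closed convex set with nonempty interior that contains no line, and let $F$ be a $\nu$-self-concordant barrier for $K$, with $\nu\ge1$. For an interior point $p$, put $\norm{h}_p=(h^\top\nabla^2F(p)h)^{1/2}$, and let $\norm{\cdot}_p^*$ be the dual norm. We use the following facts \cite[Chapter 4]{nesterov}. First,
\begin{equation}\label{eq:sc1}
\norm{\nabla F(p)}_p^*\le\sqrt\nu,\qquad \nabla F(p)^\top(z-p)\le\nu\quad(z\in K).
\end{equation}
Second, if $\varrho=\norm{s-p}_p<1$, then $s$ is an interior point and
\begin{gather}
\norm{h}_s\le\frac{\norm{h}_p}{1-\varrho},\qquad \norm{h}_s^*\le\frac{\norm{h}_p^*}{1-\varrho},\label{eq:sc2}\\
\norm{\nabla F(s)-\nabla F(p)-\nabla^2F(p)(s-p)}_p^*\le\frac{\varrho^2}{1-\varrho}.\label{eq:sc3}
\end{gather}
Third, if $\beta=\norm{\lambda-\nabla F(s)}_s^*<1$, then $F(z)-\lambda^\top z$ has a minimizer $z^\circ$ with $\norm{z^\circ-s}_s\le\beta/(1-\beta)$. Finally, every convex body in $\R^k$ has a barrier with $\nu=k$, namely its universal barrier \cite{nn,ly}. This barrier is expensive to evaluate in general.

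The \emph{length} of a path in $K$ is $\int\norm{\dot s}_s$. The support function of $K$ is $\sigma(\lambda)=\sup_{z\in K}\lambda^\top z$.

\begin{lemma}\label{lem:gap}
If $\norm{\lambda-\nabla F(s)}_s^*\le1/10$, then $\sigma(\lambda)-\lambda^\top s\le2\nu$.
\end{lemma}
\begin{proof}
We have $\lambda=\nabla F(z^\circ)$, so $\sigma(\lambda)\le\lambda^\top z^\circ+\nu$ by \eqref{eq:sc1}. Also $\lambda^\top(z^\circ-s)\le(\sqrt\nu+1/10)/9\le\nu$.
\end{proof}

\section{Asynchronous Barrier Decomposition}\label{sec:abd}
We describe and analyze the algorithm for a general block problem, and apply it to \eqref{P} at the end of the section.

\subsection{ABD Algorithm}
Consider
\begin{equation}\label{B}\tag{$B$}
\max_v\ b^\top v\quad\text{s.t.}\quad s_n:=L_nv\in K_n\quad\text{for all } n,
\end{equation}
where $v\mapsto(L_nv)_n$ is linear and injective, and $K_n$ has a $\nu_n$-self-concordant barrier $F_n$ and support function $\sigma_n$. The coordinator knows $b$ and the $L_n$. For multipliers with $\sum_nL_n^\top\lambda_n=b$, weak duality shows that the suboptimality of $v$ is at most
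\[
\Gamma=\sum_n\bigl(\sigma_n(\lambda_n)-\lambda_n^\top s_n\bigr)=\sum_n\sigma_n(\lambda_n)-b^\top v.
\]

A \emph{request} to agent $n$ names a point, and the reply consists of $\nabla F_n$ and $\nabla^2F_n$ at that point. A request sent in iteration $j$ is answered no later than the end of iteration $j+T_n-1$, where the integer $T_n\ge1$ is known. Thus $T_n=1$ is the synchronous case. Set
\[
\bar\nu=\sum_nT_n^2\nu_n,\qquad \delta=\frac1{200},\qquad \theta=\frac{\delta}{6\sqrt{\bar\nu}}.
\]

The algorithm aims at the weighted centrality conditions $\lambda_n=\mu w_n\nabla F_n(s_n)$. Let $p_n$ be the point of the latest reply from agent $n$, and write $H_n=\nabla^2F_n(p_n)$ and $\norm{\cdot}_n=\norm{\cdot}_{p_n}$. The coordinator's estimate of the gradient, and the residual with respect to that estimate, are
\[
G_n=\nabla F_n(p_n)+H_n(s_n-p_n),\qquad \xi_n=\frac{\lambda_n}{\mu w_n}-G_n.
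\]
These two formulas define $G_n$ and $\xi_n$ at all times. The coordinator also stores the size $d_n$ of the last step of block $n$, and the distance $o_n$ that the block has covered since the last reply.

Two rules distinguish Algorithm~\ref{alg:abd} from ordinary path following. First, the weight $w_n$ grows in proportion to the movement of block $n$. Second, the residual created by a new reply is removed gradually, again in proportion to the movement of the block. Removing it at once would displace the other blocks and could set off further requests.

\begin{algorithm}[ht]
\caption{ABD Algorithm}\label{alg:abd}
\begin{algorithmic}[1]
\State Input $v,\lambda,\mu=\mu_0$. Set $w_n=T_n^2$, $d_n=o_n=0$, $p_n=s_n$, and obtain the derivatives at $p_n$
\While{$4\mu\bar\nu>\epsilon$}
\State Let $\xi_n^+$ be the nonnegative multiple of $\xi_n$ with $\norm{\xi_n^+}_n^*=(\norm{\xi_n}_n^*-d_n/4)_+$
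\State $\eta_n\gets d_n/(10\sqrt{\nu_n})$,\quad $w_n^+\gets(1-\theta+\eta_n)w_n+\theta T_n^2$,\quad $\mu^+\gets(1-\theta)\mu$\label{ln:w}
\State Find $\Delta v$ such that $\lambda_n^+:=\mu^+w_n^+(G_n+H_nL_n\Delta v+\xi_n^+)$ satisfy $\sum_nL_n^\top\lambda_n^+=b$\label{ln:solve}
\State $(v,\lambda,\mu,w)\gets(v+\Delta v,\lambda^+,\mu^+,w^+)$,\quad $d_n\gets\norm{L_n\Delta v}_n$,\quad $o_n\gets o_n+d_n$\label{ln:move}
\State Send the request $s_n$ to each agent with $o_n\ge\delta$ and no pending request
\State For each reply that has arrived, replace $p_n$ by the requested point and set $o_n\gets0$\label{ln:reply}
\EndWhile
\end{algorithmic}
\end{algorithm}

Line~\ref{ln:solve} is a linear system with the positive definite matrix $\mu^+\sum_nw_n^+L_n^\top H_nL_n$. After line~\ref{ln:move}, the residual of block $n$ is exactly $\xi_n^+$. We assume that the starting point is interior and nearly central:
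\begin{equation}\label{eq:start}
\sum_nL_n^\top\lambda_n=b,\qquad \Bigl\lVert\frac{\lambda_n}{\mu_0T_n^2}-\nabla F_n(s_n)\Bigr\rVert_{s_n}^*\le\frac\delta4\quad\text{for all } n.
\end{equation}

\subsection{Convergence}
We prove by induction that the following hold between iterations:
\begin{gather}
w_n\ge T_n^2,\qquad \sum_nw_n\nu_n\le2\bar\nu,\qquad \sum_nw_nd_n^2\le\delta^2,\label{I1}\\
\norm{s_n-p_n}_n\le2\delta+o_n,\qquad o_n\le3\delta,\label{I2}\\
\bigl(\norm{\xi_n}_n^*-d_n/4\bigr)_+\le(\delta-o_n)_+/4.\label{I3}
\end{gather}
They hold initially by \eqref{eq:start}. They imply
\begin{equation}\label{eq:cons}
d_n\le\delta/T_n,\qquad \norm{s_n-p_n}_n\le5\delta,\qquad \norm{\xi_n}_n^*\le\delta/2.
\end{equation}
In particular, all iterates are interior. The first lemma says that the feedback from movement to weights, and from weights back to movement, is stable.

\begin{lemma}\label{lem:stable}
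If \eqref{I1}--\eqref{I3} hold at the start of an iteration, then \eqref{I1} holds at its end.
\end{lemma}
\begin{proof}
The first inequality follows from $w_n^+-T_n^2=(1-\theta)(w_n-T_n^2)+\eta_nw_n$. By Cauchy-Schwarz and $\delta=6\theta\sqrt{\bar\nu}$,
\[
\sum_n\eta_nw_n\nu_n=\frac1{10}\sum_nw_n\sqrt{\nu_n}\,d_n\le\frac{\delta\sqrt{2\bar\nu}}{10}\le\theta\bar\nu.
\]
Hence $\sum_nw_n^+\nu_n\le(1-\theta)2\bar\nu+\theta\bar\nu+\theta\bar\nu=2\bar\nu$.

For the third inequality, put $\mu_n=\mu w_n$, $\mu_n^+=\mu^+w_n^+$ and
\[
h_n=\frac{\lambda_n}{\mu_n^+}-G_n-\xi_n^+=\Bigl(\frac{\mu_n}{\mu_n^+}-1\Bigr)\frac{\lambda_n}{\mu_n}+(\xi_n-\xi_n^+).
\]
Since $\sum_nL_n^\top\lambda_n=b$, the system in line~\ref{ln:solve} reads $\sum_nw_n^+L_n^\top H_nL_n\Delta v=\sum_nw_n^+L_n^\top h_n$. Multiplying by $\Delta v^\top$ and using Cauchy-Schwarz gives
\begin{equation}\label{eq:proj}
\sum_nw_n^+(d_n^+)^2\le\sum_nw_n^+\bigl(\norm{h_n}_n^*\bigr)^2.
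\end{equation}
From $w_n\ge T_n^2$ we get
\begin{equation}\label{eq:ratio}
1-\theta+\eta_n\le w_n^+/w_n\le1+\eta_n\le1.001.
\end{equation}
Thus $\mu_n^+/\mu_n\in[(1-\theta)^2,1+\eta_n]$, and $|\mu_n/\mu_n^+-1|\le2.01\theta+\eta_n$ because $\theta\le1/1200$. By \eqref{eq:sc1} and \eqref{eq:cons},
\[
\norm{\lambda_n/\mu_n}_n^*=\norm{G_n+\xi_n}_n^*\le\sqrt{\nu_n}+5\delta+\delta/2\le1.03\sqrt{\nu_n}.
\]
As $\norm{\xi_n-\xi_n^+}_n^*\le d_n/4$, it follows that $\norm{h_n}_n^*\le2.1\theta\sqrt{\nu_n}+0.36d_n$. Substituting in \eqref{eq:proj} and using the triangle inequality, we obtain
\[
\Bigl(\sum_nw_n^+(d_n^+)^2\Bigr)^{1/2}\le1.001\bigl(2.1\theta\sqrt{2\bar\nu}+0.36\delta\bigr)\le0.86\delta.\qedhere
\]
\end{proof}

The second lemma says that a block removes its old residual before the next reply creates a new one.

\begin{lemma}\label{lem:debt}
If \eqref{I1}--\eqref{I3} have held up to the start of an iteration, then \eqref{I2} and \eqref{I3} hold at its end.
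\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stable}, all steps of block $n$ so far, including the current one, have size at most $\delta/T_n$. A request is sent as soon as $o_n\ge\delta$, and at that moment $o_n<2\delta$. At most $T_n-1$ further steps, of total size less than $\delta$, precede the reply. So $o_n\le3\delta$, and \eqref{I2} holds after line~\ref{ln:move} by the triangle inequality.

Let $e_n$ denote the left side of \eqref{I3}. After line~\ref{ln:move} the residual has norm $e_n$, so
\[
e_n^+=(e_n-d_n^+/4)_+\le(\delta-o_n-d_n^+)_+/4.
\]
This is \eqref{I3}. It remains to treat a reply in line~\ref{ln:reply}.

Drop the index $n$, let $p'$ be the requested point, and let $G'$ and $\xi'$ be the new estimate and residual. By the first paragraph, $\norm{p'-p}_p\le4\delta$ and $\norm{s-p'}_p\le\delta$. Then \eqref{eq:sc2} gives $\norm{s-p'}_{p'}\le\delta/(1-4\delta)\le2\delta$, which is \eqref{I2} with $o=0$.

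Before the reply we have $o\ge\delta$, so \eqref{I3} gives $\norm{\xi}_p^*\le d/4\le\delta/4$. Write
\[
\xi'=\xi+(G-\nabla F(s))+(\nabla F(s)-G').
\]
Applying \eqref{eq:sc2} and \eqref{eq:sc3} to the three terms, we find
\[
\norm{\xi'}_{p'}^*\le\frac{d/4}{1-4\delta}+\frac{25\delta^2}{(1-5\delta)(1-4\delta)}+\frac{4\delta^2}{1-2\delta}\le\frac d4+33\delta^2\le\frac d4+\frac\delta4.
\]
This is \eqref{I3} with $o=0$.
\end{proof}

\begin{theorem}[Individual Barrier Complexity]\label{thm:abd}
Assume \eqref{eq:start} and $0<\epsilon\le\mu_0$, and let $\Lambda=\log(4\mu_0\bar\nu/\epsilon)$. ABD stops after $O(\sqrt{\bar\nu}\Lambda)$ iterations with a feasible $v$ and multipliers satisfying $\Gamma\le\epsilon$. For every $n$:
\begin{enumerate}
\item[(i)] the polygonal path traced by $s_n$ has length $O(\sqrt{\nu_n}\Lambda)$ in the metric of $F_n$;
\item[(ii)] agent $n$ receives $O(\sqrt{\nu_n}\Lambda)$ requests.
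\end{enumerate}
\end{theorem}
\begin{proof}
The number of iterations is $J\le\lceil\Lambda/\theta\rceil$. At termination, \eqref{eq:cons}, \eqref{eq:sc2} and \eqref{eq:sc3} give
\[
\Bigl\lVert\frac{\lambda_n}{\mu w_n}-\nabla F_n(s_n)\Bigr\rVert_{s_n}^*\le\frac{\delta/2+26\delta^2}{1-5\delta}\le\frac1{10}.
\]
By Lemma~\ref{lem:gap}, $\Gamma\le2\mu\sum_nw_n\nu_n\le4\mu\bar\nu\le\epsilon$.

Fix $n$ and let $d_n^j$ be its step size in iteration $j$. By \eqref{eq:ratio}, $w_n^+/w_n\ge(1-\theta)(1+\eta_n)$, so $\log(w_n^+/w_n)\ge\eta_n/2-2\theta$. The weight starts at one or more and never exceeds $2\bar\nu$. Summing over the iterations gives
\[
\frac1{20\sqrt{\nu_n}}\sum_{j<J}d_n^j\le\log(2\bar\nu)+2\theta J\le3\Lambda+2\theta.
\]
Since $d_n^J\le\delta$, we have $\sum_jd_n^j=O(\sqrt{\nu_n}\Lambda)$. Each step stays within $\norm{\cdot}_n$-distance $5\delta$ of the current $p_n$, so \eqref{eq:sc2} proves (i). Each request after the first requires $o_n$ to grow from $0$ to $\delta$, which proves (ii).
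\end{proof}

Suppose an iteration takes one unit of time. A short-step method that waits for all replies has the time bound $O(\max_nT_n\sqrt{\sum_n\nu_n}\,\Lambda)$. Theorem~\ref{thm:abd} replaces the largest delay by the root mean square of the delays, weighted by the $\nu_n$.

Taking each $K_n$ to be a half-line with its logarithmic barrier gives the following.

\begin{corollary}[Linear Programming]\label{cor:lp}
For a linear program with $N$ inequalities of full column rank, started as in \eqref{eq:start} with all $T_n=1$, ABD takes $O(\sqrt N\Lambda)$ iterations. The logarithm of each slack has total variation $O(\Lambda)$ over the whole run.
\end{corollary}

We now return to \eqref{P}. The feasible set of agent $n$ in the dual master problem is the convex body
\[
K_n=\{(y,u):\ \norm{y}_\infty\le1,\ -3\le u\le g_n(y)\}\subset\R^{r_n+1}.
\]

\begin{theorem}[Messages per Agent]\label{thm:abd-dw}
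Under the assumptions of Section~\ref{sec:prelim}, suppose agent $n$ has a $\nu_n$-self-concordant barrier for $K_n$, can compute its minimizer and derivatives, and replies within $T_n$ iterations. Let $\bar\nu=2m+2+\sum_{n=1}^NT_n^2\nu_n$. Then an $\epsilon$-solution can be found in $O(\sqrt{\bar\nu}\log(\bar\nu/\epsilon))$ iterations, during which agent $n$ sends $O(\sqrt{\nu_n}\log(\bar\nu/\epsilon))$ messages of $O(r_n^2)$ numbers each. The universal barrier gives $\nu_n=r_n+1$.
\end{theorem}
\begin{proof}
Each agent reports the minimizer $(y_n^0,u_n^0)$ of its barrier. Add a public block $K_0=[-1,1]^m\times[0,2]$ with the logarithmic barrier, $\nu_0=2m+2$ and $T_0=1$. For $v=(\pi,\tau,u_1,\dots,u_N)$ define
\[
L_0v=(\pi,\tau),\qquad L_nv=(Q_n^\top\pi+\tau y_n^0,\ u_n),\qquad b^\top v=t^\top\pi-N\tau+\sum_nu_n.
\]
Start at $\pi=0$, $\tau=1$, $u_n=u_n^0$, where all barrier gradients vanish. Take $\lambda_0=(t,-N)$ and $\lambda_n=(0,1)$. The local unit ball lies in $K_n$, so $\norm{\lambda_n}_{s_n}^*$ is at most half the range of $\lambda_n^\top z$ on $K_n$. This is at most $2N$ for $n=0$ and $5/2$ otherwise. Hence \eqref{eq:start} holds with $\mu_0=2000N$, and Theorem~\ref{thm:abd} gives the stated counts.

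At termination, $\sum_nL_n^\top\lambda_n=b$ implies that $\lambda_n=(\ell_n,1)$ for $n\ge1$ and $\lambda_0=(\ell_0,\ell')$, with $\ell_0+\sum_{n\ge1}Q_n\ell_n=t$. By the minimax theorem,
\[
\sigma_n(\lambda_n)=\max_{\norm{y}_\infty\le1}\bigl(\ell_n^\top y+g_n(y)\bigr)=\min_{x\in X_n}\bigl(c_n^\top x+\norm{\ell_n-C_nx}_1\bigr).
\]
Agent $n$ receives $\ell_n$ and privately chooses a minimizer $x_n$. Since $\sigma_0(\lambda_0)\ge\norm{\ell_0}_1$, the triangle inequality gives $\Phi(x)\le\sum_{n\ge0}\sigma_n(\lambda_n)\le b^\top v+\epsilon$. On the other hand, the Lipschitz property gives $g_n(Q_n^\top\pi)\ge u_n-\tau$, so $\Psi(\pi)\ge b^\top v$.
\end{proof}

\section{Selective Dantzig-Wolfe Algorithm}\label{sec:sdwd}
In this section the agents only solve pricing problems. Let $k_n=r_n+1$.

\subsection{SDWD Algorithm}
A pricing call at $y$ yields two pieces of information: a column $(a,\gamma)$, and the cut value $g_n(y)=\gamma-a^\top y$. We call each agent once at $y=0$, and all later calls satisfy $\norm{y}_\infty\le1$. The calls made so far define two polytopes in the cube $[-3,3]^{k_n}$:
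\begin{align*}
D_n&=\{(y,u)\in[-3,3]^{k_n}:\ u+a^\top y\le\gamma\ \text{for all returned columns }(a,\gamma)\},\\
B_n&=\{(a,\gamma)\in[-3,3]^{k_n}:\ \gamma-a^\top y\ge g_n(y)\ \text{for all queried prices } y\}.
\end{align*}
The first gives the dual of the restricted master problem, and the second gives a master problem of Benders type:
\begin{align*}
z_U&=\max\Bigl\{t^\top\pi+\sum_nu_n:\ \norm{\pi}_\infty\le1,\ (Q_n^\top\pi,u_n)\in D_n\Bigr\},\\
-z_L&=\max\Bigl\{-\sum_n\gamma_n-\Bigl\lVert t-\sum_nQ_na_n\Bigr\rVert_1:\ (a_n,\gamma_n)\in B_n\Bigr\}.
\end{align*}
Denote their objective functions by $\varphi_D$ and $\varphi_B$.

\begin{lemma}\label{lem:recover}
Without further pricing calls, one can find $x\in\prod_nX_n$ with $\Phi(x)=z_U$, and $\pi$ with $\norm{\pi}_\infty\le1$ and $\Psi(\pi)\ge z_L$.
\end{lemma}
\begin{proof}
For $\norm{y}_\infty\le1$, the largest $u$ with $(y,u)\in D_n$ is the minimum of $\gamma-a^\top y$ over the returned columns, as this minimum lies in $[-2,2]$. By duality, $z_U$ is therefore the minimum of $\Phi$ over convex combinations of the points already generated. Duality also gives
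\[
z_L=\max_{\norm{\pi}_\infty\le1}\Bigl(t^\top\pi+\sum_n\min_{(a,\gamma)\in B_n}(\gamma-a^\top Q_n^\top\pi)\Bigr).
\]
Since $B_n$ contains every column of agent $n$, the inner minimum is at most $g_n(Q_n^\top\pi)$.
\end{proof}

An ellipsoid in $\R^k$ is a set $E=\{z+Sh:\norm{h}_2\le1\}$ with $S$ positive semidefinite, possibly singular. Its \emph{radius} is $\rho(E)=(\det S)^{1/k}$. Given positive weights $\alpha_n$ and $\beta_n$, we stabilize the two masters by rewarding inscribed ellipsoids:
\begin{align*}
V_D&=\max\Bigl\{\varphi_D+\sum_n\alpha_n\sqrt{\rho(E_n)}:\ \norm{\pi}_\infty\le1,\ E_n\subseteq D_n\text{ centered at }(Q_n^\top\pi,u_n)\Bigr\},\\
V_B&=\max\Bigl\{\varphi_B+\sum_n\beta_n\sqrt{\rho(E_n)}:\ E_n\subseteq B_n\text{ centered at }(a_n,\gamma_n)\Bigr\}.
\end{align*}
Both are explicit convex programs with compact feasible sets. Let $V=V_D+V_B$. Singular ellipsoids are allowed, so $V\ge z_U-z_L$.

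The first master proposes a price for each agent, and the second proposes a column. In Algorithm~\ref{alg:sdwd}, an agent is called only if its proposed column has negative reduced cost at its proposed price. Set $\kappa_n=1+1/(100k_n)$.

\begin{algorithm}[ht]
\caption{SDWD Algorithm}\label{alg:sdwd}
\begin{algorithmic}[1]
\State Price every agent at $y=0$. Set $\alpha_n=\beta_n=1$ and solve both stabilized masters
\While{$V>\epsilon$}
\State $y_n\gets Q_n^\top\pi$,\quad $\mathcal S\gets\{n:\ \gamma_n-a_n^\top y_n<u_n\}$
\State If $\mathcal S=\emptyset$, halve all weights $\alpha_n$ and $\beta_n$
\For{each $n\in\mathcal S$, in parallel}
\State Price agent $n$ at $y_n$, and update $D_n$ and $B_n$
\State If $g_n(y_n)<u_n$, set $\alpha_n\gets\kappa_n\alpha_n$; otherwise set $\beta_n\gets\kappa_n\beta_n$
\EndFor
\State Solve both stabilized masters
\EndWhile
\State Recover $(x,\pi)$ as in Lemma~\ref{lem:recover}
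\end{algorithmic}
\end{algorithm}

\subsection{Convergence}
We show that $V$ never increases, although every call raises a weight. This bounds each weight separately, and hence the number of calls to each agent. The square root in the masters is what makes the argument work. With a logarithm in its place, the cost of raising a weight would depend on the unknown scale of the ellipsoid.

\begin{lemma}\label{lem:mid}
Let a polytope in $\R^k$ contain ellipsoids $E$ and $E'$ with centers $z,z'$ and radii $\rho,\rho'$. Then it contains an ellipsoid centered at $(z+z')/2$ whose radius satisfies $2\sqrt{\bar\rho}\ge\sqrt\rho+\sqrt{\rho'}$. If $z\notin E'$, the right side may be multiplied by $\kappa=1+1/(100k)$.
\end{lemma}
\begin{proof}
Let $\bar\rho$ be the largest radius of an inscribed ellipsoid centered at the midpoint. Averaging the two matrices and using Minkowski's determinant inequality gives $\bar\rho\ge(\rho+\rho')/2$. This proves the first claim.

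Suppose $z\notin E'$. We show that $\bar\rho\ge q\sqrt{\rho\rho'}$, where $q=(9/8)^{1/(2k)}$. We may assume $\rho\rho'>0$. Choose affine coordinates in which $E$ has matrix $I$ and $E'$ has a diagonal matrix $S$, with smallest diagonal entry $\varsigma$. Ratios of radii are unaffected. We need an inscribed ellipsoid at the midpoint whose matrix has determinant at least $\sqrt{(9/8)\det S}$.

If $\varsigma\le1/2$, the matrix $(I+S)/2$ suffices, since $(1+\varsigma)/(2\sqrt\varsigma)\ge\sqrt{9/8}$ and the corresponding ratios for the other entries are at least one.

If $\varsigma>1/2$, put $h=(z'-z)/2$. Consider an inequality of the polytope with normal $f$. Its slacks at $z$ and $z'$ satisfy $s\ge\norm{f}_2$ and $s'\ge\norm{Sf}_2$. Thus
\[
\Bigl(\frac{s+s'}2\Bigr)^2=ss'+(f^\top h)^2\ge f^\top(S+hh^\top)f,
\]
and the ellipsoid with matrix $(S+hh^\top)^{1/2}$ at the midpoint is inscribed. The square of its determinant is $(1+h^\top S^{-1}h)\det S$. Since $z\notin E'$, we have $\norm{S^{-1}h}_2\ge1/2$, so $h^\top S^{-1}h\ge\varsigma/4\ge1/8$, as needed.

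Combining the two lower bounds on $\bar\rho$ gives $(\sqrt\rho+\sqrt{\rho'})^2\le2\bar\rho(1+1/q)$. Finally, $q-1\ge1/(17k)$ and $q+1\le2.1$, so $2q/(1+q)\ge1+1/(36k)\ge\kappa^2$.
\end{proof}

\begin{lemma}\label{lem:price}
An iteration with $\mathcal S\ne\emptyset$ does not increase $V$.
\end{lemma}
\begin{proof}
Let $n\in\mathcal S$. If $g_n(y_n)<u_n$, the new column cuts the center $(y_n,u_n)$ out of $D_n$. Otherwise $g_n(y_n)\ge u_n>\gamma_n-a_n^\top y_n$, and the new cut removes the center $(a_n,\gamma_n)$ from $B_n$. So a weight is raised only when the corresponding center has been cut off.

Consider the first master. Let $\rho_n$ be the radii in the solution used, and $\rho_n'$ those in an optimal solution after the update. All these ellipsoids lie in the old polytopes. By Lemma~\ref{lem:mid}, the old master has a feasible solution at the midpoint of the two solutions, with
\[
2\alpha_n\sqrt{\bar\rho_n}\ge\alpha_n\sqrt{\rho_n}+\alpha_n^+\sqrt{\rho_n'}\quad\text{for all } n.
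\]
Since $\varphi_D$ is concave, $V_D\ge(V_D+V_D^+)/2$, that is, $V_D^+\le V_D$. The same argument applies to $V_B$.
\end{proof}

\begin{lemma}\label{lem:halve}
An iteration with $\mathcal S=\emptyset$ gives $V^+\le3V/4$.
\end{lemma}
\begin{proof}
At the solutions used, write $V=\varphi+R$, where $\varphi=\varphi_D+\varphi_B$ and $R$ is the sum of the ellipsoid terms. Since $u_n\le\gamma_n-a_n^\top Q_n^\top\pi$ for all $n$,
\[
\varphi\le\pi^\top\Bigl(t-\sum_nQ_na_n\Bigr)-\Bigl\lVert t-\sum_nQ_na_n\Bigr\rVert_1\le0.
\]
Hence $R\ge V$.

Now move all centers a fraction $\zeta$ of the way to optimal solutions of the unstabilized masters, and shrink all ellipsoids by the factor $1-\zeta$. The result is feasible, so
\[
(1-\zeta)\varphi+\zeta(z_U-z_L)+\sqrt{1-\zeta}\,R\le\varphi+R.
\]
Dividing by $\zeta$ and letting $\zeta\downarrow0$ gives $z_U-z_L\le\varphi+R/2=V-R/2\le V/2$. As a function of the weights, $V$ is convex and equals $z_U-z_L$ at zero. Halving the weights therefore gives $V^+\le(V+z_U-z_L)/2\le3V/4$.
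\end{proof}

\begin{theorem}[Individual Pricing Complexity]\label{thm:sdwd}
Under the assumptions of Section~\ref{sec:prelim}, SDWD terminates with an $\epsilon$-solution. For every $n$, it makes $O(r_n\log(Nr_n/\epsilon))$ pricing calls to agent $n$.
\end{theorem}
\begin{proof}
Initially $z_U\le3N$, $z_L\ge-3N$, and all radii are at most $3$. Thus $V\le10N$ initially, and by Lemmas~\ref{lem:price} and~\ref{lem:halve} this persists. The weights are halved at most $H=1+\log_{4/3}(10N/\epsilon)$ times.

We next bound the weights. Let $(x^*,\pi^*)$ be an optimal pair. The centers $(Q_n^\top\pi^*,g_n(Q_n^\top\pi^*))$ and $(C_nx_n^*,c_n^\top x_n^*)$, with ellipsoids reduced to points, show that $V_D\ge z^*$ and $V_B\ge-z^*$. Fix $n$ and lower $u_n$ by $1/2$. Every column inequality of $D_n$ then has slack at least $1/2$, and its normal has Euclidean norm at most $\sqrt{k_n}$. So the ball of radius $1/(3\sqrt{k_n})$ about the new center lies in $D_n$; it also stays in the cube. Consequently
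\[
10N\ge V\ge-\frac12+\frac{\alpha_n}{2k_n},
\]
and $\alpha_n\le21Nk_n$ at all times. Raising $\gamma_n$ by $1/2$ in the second master gives the same bound for $\beta_n$.

Each call in the loop multiplies $\alpha_n\beta_n$ by $\kappa_n$, and each halving divides it by $4$. After $j$ such calls to agent $n$, we therefore have
\[
\kappa_n^{\,j}\le4^H(21Nk_n)^2,
\]
which gives $j=O(k_n\log(Nk_n/\epsilon))$. Every iteration makes a call or halves the weights, so the algorithm terminates. It does so with $z_U-z_L\le V\le\epsilon$, and Lemma~\ref{lem:recover} applies.
\end{proof}

The theorem also applies to the sums of convex functions studied in \cite{djlpy,ghadiri}.

\begin{corollary}[Decomposable Convex Minimization]\label{cor:sum}
Let $f_n:\R^{r_n}\to\R$ be convex and $1$-Lipschitz in $\ell_\infty$, and let $Q_n$ be as in Section~\ref{sec:prelim}. A deterministic algorithm minimizes $\sum_nf_n(Q_n^\top\pi)$ over $[-1,1]^m$ to accuracy $\epsilon$ while requesting $O(r_n\log(Nr_n/\epsilon))$ values and subgradients of each $f_n$.
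\end{corollary}
\begin{proof}
Add a constant so that $f_n(0)=1$. Let $X_n$ be the closed convex hull of the pairs $(a,\gamma)=(a,\,a^\top y-f_n(y))$ with $\norm{y}_\infty\le1$ and $a\in\partial f_n(y)$, and let $C_n$ and $c_n$ extract the two components. Then \eqref{eq:norm} holds with $t=0$, and $g_n=-f_n$ on the unit cube. A value and a subgradient at $y$ answer the pricing call at $y$.
\end{proof}

\section{Tightness of the Bounds}\label{sec:tight}
\subsection{Lower Bounds}
Minimizing a convex function that is $1$-Lipschitz in $\ell_\infty$ over $[-1,1]^r$ to accuracy $\epsilon$ requires $\Omega(r\log(1/\epsilon))$ calls to a local first-order oracle on the cube, even for randomized methods \cite{ny,bgp}. Give such a function to agent $n$ as in Corollary~\ref{cor:sum}, let $Q_n$ select $r_n$ coordinates, and make all other agents trivial. Any method that computes an $\epsilon$-solution by pricing within the unit cube must then call this agent $\Omega(r_n\log(1/\epsilon))$ times. Among such methods, Theorem~\ref{thm:sdwd} is optimal up to a constant factor for each agent with $\epsilon\le1/(Nr_n)$.

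The length bound in Theorem~\ref{thm:abd} is tight as well, by an argument of Nesterov and Todd \cite{nt}.

\begin{proposition}
For any even $\nu_1,\dots,\nu_N$, there is an instance of \eqref{B} in which every path from the analytic center to an $\epsilon$-optimal point has length at least $\frac12\sqrt{\nu_n}\log(1/(4\epsilon))$ in every block $n$.
\end{proposition}
\begin{proof}
Take uncoupled cubes $K_n=[0,1]^{\nu_n/2}$ with their logarithmic barriers, and maximize the sum over the blocks of the mean coordinate. At an $\epsilon$-optimal point, Jensen's inequality gives $F_n\ge(\nu_n/2)\log(1/\epsilon)$. At the center, $F_n=(\nu_n/2)\log4$. By \eqref{eq:sc1}, $F_n$ changes by at most $\sqrt{\nu_n}$ per unit of length.
\end{proof}

This proposition concerns methods that move by bounded steps in the barrier metric. We do not prove that the number of messages in Theorem~\ref{thm:abd-dw} is optimal among all protocols.

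\subsection{The Ordinary Central Path}
The following example shows that Corollary~\ref{cor:lp} fails for the unweighted central path.

\begin{proposition}\label{prop:zigzag}
For every $k\ge1$ there is a linear program with $N=\Theta(k^5)$ inequalities and data of polynomial magnitude with the following property. As $\mu$ decreases from $2$ to $1$ along the central path, the logarithm of one slack has total variation at least $k/2=\Omega(N^{1/5})$.
\end{proposition}
\begin{proof}
Let $R=10^4k^4$ and $h_j=1+j/k$. Put $\omega_j=2(-1)^{j-1}k$ for $1\le j<k$, and $\omega_k=(-1)^{k-1}k$. Minimize $R\sum_{j=1}^kv_j$ subject to $R$ copies of each inequality $v_j\ge0$, the inequalities $v_j\le h_j$, and
\[
s(v):=1-k+\sum_j\omega_jv_j\ge0.
\]
The function $Z(\mu)=1-k+\sum_j\omega_j\min\{\mu,h_j\}$ has $Z(1)=1$ and slope $(-1)^{j-1}k$ on $(h_{j-1},h_j)$. So it alternates between $1$ and $2$ at $h_0,\dots,h_k$. As $\log(1.9/1.1)>1/2$, it suffices to show that $|s-Z(\mu)|\le0.1$ on the central path for $\mu\in[1,2]$.

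For $\zeta\in[0,2]$, define $\mu_j$ by $1/\mu_j=1/\mu-\zeta\omega_j/R$. Then $\mu_j\le3$ and $|\mu_j-\mu|\le24k/R$. Let $v_j(\zeta)$ be the root in $(0,\min\{\mu_j,h_j\})$ of
\[
(\mu_j-v)(h_j-v)=v\mu_j/R.
\]
It is continuous in $\zeta$ and lies within $\sqrt{6/R}$ of $\min\{\mu_j,h_j\}$. Hence
\[
|s(v(\zeta))-Z(\mu)|\le2k^2\bigl(\sqrt{6/R}+24k/R\bigr)<0.1.
\]
In particular $\zeta s(v(\zeta))=1$ for some $\zeta\in[0,2]$. For this $\zeta$, the equations defining $v_j$ are the stationarity conditions $R/\mu-R/v_j+1/(h_j-v_j)-\omega_j/s=0$ of the barrier problem. So $v(\zeta)$ is the central point.
\end{proof}

\section{Conclusion}
We have shown that an agent in a decomposed problem need not respond much more often than it would on its own. With barrier derivatives, the number of responses is governed by the square root of its own barrier parameter, and the classical iteration bound is preserved. With pricing calls, it is governed by its own dimension. In both cases the rest of the system enters only through a logarithm, and one run gives the guarantee to all agents.

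Two questions remain. Our analysis of SDWD bounds its number of iterations only by the total number of calls and halvings, and it would be useful to combine its pricing bound with the iteration bound of ABD. It would also be useful to determine how inexactly the masters may be solved, so that the consensus methods of \cite{ea} could replace the central solves.

\end{document}
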